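\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}

\begin{document}

\title{Limits of Cluster Design in Matrix-Weighted Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a prescribed partition of a connected undirected graph can be made the exact cluster structure of matrix-weighted consensus by choosing symmetric positive semidefinite $d\times d$ weights. If $d$ is unrestricted, this is possible if and only if no cluster separates two members of another. For a given $d$, no fixed amount of connectivity is enough. For all $d\ge2$ and $k\ge1$, we construct a network of $d^{O(k)}$ agents that stays connected when any $k$ of its prescribed clusters are deleted, yet on which all weights that enforce agreement inside the clusters enforce global consensus. Conversely, every partition with this connectivity and at least $k+2$ clusters can be realized if there are fewer than $d^{c_0k}$ agents, where $c_0>0$ is an absolute constant. For $n\ge d$ agents, the threshold is therefore $k=\Theta(\log n/\log d)$. For $q\ge k+2$ clusters, the worst-case dimension lies between $\lceil q/k\rceil-1$ and $2\lceil q/k\rceil-1$. The lower value is exact when each cluster is adjacent to fewer than $q/k$ others.
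\end{abstract}

\section{Introduction}
\label{sec:1}
\IEEEPARstart{C}{lustering} is the most visible difference between matrix-weighted consensus and the scalar algorithm of \cite{Olfati}. In the protocol of Trinh and Ahn \cite{TA,TNLA}, each agent $u$ of an undirected graph $\mc G$ has a state $\m x_u\in\mb R^d$ and follows
\begin{equation}\label{eq:protocol}
\dot{\m x}_u=\sum_{v\in\mc N_u}\m A_{uv}(\m x_v-\m x_u),
\end{equation}
where the weights $\m A_{uv}=\m A_{vu}$ are symmetric positive semidefinite. Neighbors may then disagree forever, while two agents may be forced to agree through intermediaries that agree with neither. Trinh and Ahn observe that the weights can be chosen to produce a desired number of clusters \cite[Remark~3]{TA}, and they gather nine planar agents into three chosen groups \cite[Section~V-A]{TA}.

This paper asks how far that design method extends. The graph and the desired clusters are given, and the designer may choose all the weights. Which partitions can be obtained, and how large must the state dimension be?

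Most related work takes the weights as given. Agreement of two agents is characterized by effective conductance in \cite{Tuna}, switching networks are treated in \cite{Pan}, and algorithms for finding clusters are developed in \cite{TA,Warshall}. Cluster design has been studied in other models, by constructing the graph \cite{Sharf} or by constructing gossip matrices \cite{Bayram}. We know of no earlier characterization of the partitions that \eqref{eq:protocol} can produce on a given graph, and of no bounds on the dimension they need.

The closest mathematical results belong to rigidity theory. Every $6$-connected graph is generically rigid in the plane \cite{LY}, and connectivity $d(d+1)$ suffices in $\mb R^d$ \cite{Villanyi}. These bounds do not depend on the size of the graph, so one might expect some constant connectivity to make cluster design possible in the plane. However, the members of a cluster occupy the same point, which is far from generic. Planar frameworks with one coincident pair are characterized in \cite{FJK}, whereas here there may be many coincident sets of any size.

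Call a partitioned graph with at least $k+2$ clusters \emph{$k$-resilient} if it stays connected when any $k$ or fewer whole clusters are deleted. We first characterize the partitions that are realizable in some dimension. We then give two constructions of $k$-resilient networks on which, in dimension $d$, agreement inside the clusters forces agreement of all agents. One has $d^{O(k)}$ agents, and the other needs only $k(d+1)+1$ clusters. Finally, we prove converses. The first construction is optimal up to a constant factor in the exponent. The dimension bound of the second is optimal up to a factor of about two, and it is exact when the adjacency between clusters is sparse.

Section~\ref{sec:2} formulates the problem, and Section~\ref{sec:3} solves it for unrestricted dimension. The lower bounds are in Section~\ref{sec:4} and the converses in Section~\ref{sec:5}. Section~\ref{sec:6} derives the resulting thresholds, and Section~\ref{sec:7} lists what remains open.

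\subsection{Notations}
We write $[q]=\{1,\dots,q\}$. The standard basis vectors are $\m e_i$, the indicator vector of a set $R$ is $\m 1_R$, and the nullspace of a matrix $\m L$ is $\mc N(\m L)$. The neighbor set of $u$ is $\mc N_u$. A vertex set is \emph{dominating} if every vertex outside it has a neighbor in it, and \emph{connected} if it induces a connected subgraph.

\section{Preliminaries And Problem Formulation}
\label{sec:2}
\subsection{The Design Problem}
Let $\mc G=(\mc V,\mc E)$ be a connected simple graph on $n$ vertices. In stacked form, \eqref{eq:protocol} reads $\dot{\m x}=-\m L\m x$. The matrix $\m L$ is symmetric positive semidefinite, and by \cite[Lemma~2]{TA},
\begin{equation}\label{eq:null}
\mc N(\m L)=\{\m x:\ \m A_{uv}(\m x_u-\m x_v)=\m 0\ \text{ for all }(u,v)\in\mc E\}.
\end{equation}
Each trajectory converges to the orthogonal projection of $\m x(0)$ onto $\mc N(\m L)$.

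Let $\Pi=\{\mc C_1,\dots,\mc C_q\}$, $q\ge2$, be a partition of $\mc V$ into nonempty sets, which we call clusters. The \emph{label} $\pi(u)$ is the index of the cluster containing $u$. For $J\subseteq[q]$, put $\mc C_J=\bigcup_{i\in J}\mc C_i$.

\begin{Definition}[Realization]
A choice of weights \emph{realizes} $\Pi$ if, for all $u,v\in\mc V$, the equality $\m x_u=\m x_v$ holds throughout $\mc N(\m L)$ exactly when $\pi(u)=\pi(v)$. The least $d\ge1$ for which some $d\times d$ weights realize $\Pi$ is denoted by $\delta(\mc G,\Pi)$, with $\delta=\infty$ if there is none.
\end{Definition}

Thus each cluster agrees from every initial state, and different clusters have different limits from almost every initial state. Zero weights are allowed, which only strengthens the lower bounds. A realization in $\mb R^d$ gives one in $\mb R^{d+1}$, by adding a coordinate with weight $1$ on every edge.

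\begin{Definition}[Collapse]
The pair $(\mc G,\Pi)$ \emph{collapses in $\mb R^d$} if the following holds for every choice of $d\times d$ weights: if all vectors in $\mc N(\m L)$ are constant on each cluster, then they are all constant on $\mc V$.
\end{Definition}

A pair that collapses in $\mb R^d$ has $\delta(\mc G,\Pi)>d$.

\begin{Definition}[Resilience]
For $k\ge1$, the pair $(\mc G,\Pi)$ is \emph{$k$-resilient} if $q\ge k+2$ and $\mc G-\mc C_S$ is connected for every $S\subseteq[q]$ with $|S|\le k$.
\end{Definition}

For singleton clusters, this is $(k+1)$-connectivity. The \emph{cluster graph} $\mc H$ has vertex set $[q]$, with distinct $i,j$ adjacent if an edge of $\mc G$ joins $\mc C_i$ to $\mc C_j$. The cluster graph of a $k$-resilient pair is $(k+1)$-connected.

\subsection{Reduction to Bearing Weights}
For points $\m p_1,\dots,\m p_q\in\mb R^d$, define
\[
\mc M(\m p)=\{\m x:\ \m x_u-\m x_v\in\operatorname{span}(\m p_{\pi(u)}-\m p_{\pi(v)})\ \text{ for all }(u,v)\in\mc E\}.
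\]
If the vector $(\m p_{\pi(u)})_{u\in\mc V}$ lies in $\mc N(\m L)$, then \eqref{eq:null} gives
\begin{equation}\label{eq:incl}
\mc M(\m p)\subseteq\mc N(\m L).
\end{equation}
It follows that the projection weights of bearing-based control \cite{Zhao} are as powerful as arbitrary weights.

\begin{Lemma}\label{lem:bearing}
The partition $\Pi$ is realizable in $\mb R^d$ if and only if there are distinct points $\m p_1,\dots,\m p_q\in\mb R^d$ such that every $\m x\in\mc M(\m p)$ is constant on each cluster.
\end{Lemma}
\begin{IEEEproof}
Suppose that some weights realize $\Pi$. A real vector space is not a finite union of proper subspaces, so some vector in $\mc N(\m L)$ takes distinct values $\m p_1,\dots,\m p_q$ on the clusters. Now use \eqref{eq:incl}.

Conversely, give weight $\m I_d$ to the edges inside clusters. Give weight $\m I_d-\m g_{ij}\m g_{ij}^T$ to the edges between $\mc C_i$ and $\mc C_j$, where $\m g_{ij}$ is a unit vector parallel to $\m p_i-\m p_j$. Then $\mc N(\m L)=\mc M(\m p)$. This space contains $(\m p_{\pi(u)})_u$, which distinguishes all clusters.
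\end{IEEEproof}

For $d\ge2$, none of these weights is zero. We shall sometimes place the points in an affine hyperplane of $\mb R^{d+1}$. The states $\m x_u$ then lie in the parallel linear hyperplane, which we identify with $\mb R^d$.

\section{Graph Condition For Realizing A Partition}
\label{sec:3}
Scalar weights realize $\Pi$ exactly when every cluster is connected. Matrix weights need much less.

\begin{Theorem}[Realizable partitions]\label{thm:char}
We have $\delta(\mc G,\Pi)<\infty$ if and only if, for all $i\ne j$, the cluster $\mc C_j$ lies in one component of $\mc G-\mc C_i$. In that case $\delta(\mc G,\Pi)\le q-1$.
\end{Theorem}
\begin{IEEEproof}
(Necessity). Suppose that a component $\mc W$ of $\mc G-\mc C_i$ contains some but not all of $\mc C_j$. Given distinct points $\m p_1,\dots,\m p_q$, put $\m x_u=\m p_{\pi(u)}-\m p_i$ on $\mc W$ and $\m x_u=\m 0$ elsewhere. All edges leaving $\mc W$ end in $\mc C_i$, so $\m x\in\mc M(\m p)$. This vector is not constant on $\mc C_j$, and Lemma~\ref{lem:bearing} excludes a realization.

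(Sufficiency). Take $\m p_i=\m e_i$ in the hyperplane of $\mb R^q$ with coordinate sum $1$. Let $\m x\in\mc M(\m p)$ and $u,v\in\mc C_j$. The $i$-th coordinate of the state does not change along any edge of $\mc G-\mc C_i$. Hence $\m x_u-\m x_v$ vanishes in every coordinate $i\ne j$. Its coordinates sum to zero, so $\m x_u=\m x_v$.
\end{IEEEproof}

\begin{Example}
Take a cycle of length $2m$, $m\ge2$. Let the odd vertices form $\mc C_{m+1}$, and let the even vertices be singleton clusters. If $d<m$, there is a nontrivial relation $\sum_{j=1}^m t_j(\m p_j-\m p_{m+1})=\m 0$. Going around the cycle, change the state by the $j$-th term on the edge leaving $\mc C_j$, and keep it fixed on the edge entering $\mc C_j$. This gives a vector of $\mc M(\m p)$ that is not constant on $\mc C_{m+1}$. Thus $\delta=m=q-1$.
\end{Example}

Every resilient pair satisfies the condition of Theorem~\ref{thm:char}. For such pairs, only the dimension is in question.

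\section{Lower Bounds On The State Dimension}
\label{sec:4}
\subsection{A General Construction}
Both constructions place a copy of the cluster graph at each point of a finite set. The set must be well connected by steps in a few subspaces whose dimensions sum to little more than that of the whole space.

\begin{Lemma}\label{lem:construction}
Let $\mc H$ be a $(k+1)$-connected graph on $[q]$, where $q\ge k+2$. Let $\mc U_1,\dots,\mc U_q$ be subspaces of a finite-dimensional real space $\mc U$, and let $\mc B$ be a finite spanning subset of $\mc U$ containing $\m 0$. Assume that for every $S\subseteq[q]$ with $|S|\le k$, each point of $\mc B$ can be joined to $\m 0$ inside $\mc B$ by steps belonging to $\bigcup_{i\notin S}\mc U_i$. Then there is a $k$-resilient pair with $q|\mc B|$ agents and cluster graph $\mc H$ that collapses in $\mb R^d$ whenever
\begin{equation}\label{eq:count}
(d+1)\dim\mc U>d\sum_{i=1}^q\dim\mc U_i .
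\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $\mc V=\mc B\times[q]$ and $\mc C_i=\mc B\times\{i\}$. Join $(\m z,i)$ to $(\m z,j)$ if $(i,j)$ is an edge of $\mc H$. Join $(\m z,i)$ to $(\m z',i)$ if $\m z-\m z'\in\mc U_i\setminus\{\m 0\}$. After $\mc C_S$ is deleted, each set $\{\m z\}\times([q]\setminus S)$ is still connected, and the assumption on $\mc B$ connects these sets to one another. So the pair is $k$-resilient.

Suppose that it does not collapse in $\mb R^d$. Then, for some weights, all vectors of $\mc N(\m L)$ are constant on each cluster, and one of them has cluster values $\m p_1,\dots,\m p_q$ that are not all equal. Consider linear maps $\Phi:\mc U\to\mb R^d$ and $\phi:\mc U\to\mb R$ satisfying
\begin{equation}\label{eq:maps}
\Phi(\m z)+\phi(\m z)\m p_i=\m 0\qquad\text{for all } i\in[q],\ \m z\in\mc U_i .
\end{equation}
This is a homogeneous system of $d\sum_i\dim\mc U_i$ equations in $(d+1)\dim\mc U$ unknowns. By \eqref{eq:count}, it has a solution $(\Phi,\phi)\ne(0,0)$. Define
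\[
\m x_{(\m z,i)}=\Phi(\m z)+\phi(\m z)\m p_i .
\]
The difference along an edge of the first kind is $\phi(\m z)(\m p_i-\m p_j)$. Along an edge of the second kind it is zero, by \eqref{eq:maps}. Hence $\m x\in\mc M(\m p)$, and $\m x\in\mc N(\m L)$ by \eqref{eq:incl}.

So $\m x$ is constant on each cluster. Since $\m x_{(\m 0,i)}=\m 0$, we get $\m x=\m 0$. Comparing two labels with $\m p_i\ne\m p_j$ shows that $\phi$ vanishes on $\mc B$, and then so does $\Phi$. As $\mc B$ spans $\mc U$, this is a contradiction.
\end{IEEEproof}

\subsection{Examples with Few Agents}
We use selective families, a standard tool in the theory of multiple-access and radio networks \cite{KG,CMS}. The following bound is known up to its constant, and we include the usual proof.

\begin{Lemma}\label{lem:selective}
If $q\ge2k$, there are sets $R_1,\dots,R_s\subseteq[q]$, with $s\le28k\ln(eq/k)$, such that every nonempty $S\subseteq[q]$ with $|S|\le k$ meets some $R_a$ in exactly one element.
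\end{Lemma}
\begin{IEEEproof}
Let $b\in\{2,4,8,\dots\}$ with $b\le2k$. Form a random set by including each element independently with probability $1/b$. If $b/2\le|S|<b$, it meets $S$ exactly once with probability $(|S|/b)(1-1/b)^{|S|-1}\ge1/(2e)>1/6$. There are at most $(eq/b)^b$ such sets $S$. By the union bound, some choice of $\lceil6b\ln(eq/b)\rceil\le7b\ln(eq/b)$ sets serves all of them. Since $b\ln(eq/b)$ increases on $(0,q]$, the total over all $b$ is at most
\[
7\sum_{h\ge0}\frac{2k}{2^h}\ln\frac{2^heq}{2k}=28k\ln\frac{eq}{k}.
\]
\end{IEEEproof}

\begin{Theorem}[Collapse with few agents]\label{thm:agents}
There is an absolute constant $c_1$ such that, for all $d\ge2$ and $k\ge1$, some $k$-resilient pair with at most $(c_1d\ln d)^{k+3}$ agents collapses in $\mb R^d$.
\end{Theorem}
\begin{IEEEproof}
Let $\mu\ge3$ be the least integer with $\mu>28(d+1)\ln(e\mu)$, so that $\mu=O(d\ln d)$. Put $q=\mu k$ and take $R_1,\dots,R_s$ from Lemma~\ref{lem:selective}. Then $(d+1)s<q$. Let
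\[
\mc U=\mb R^q/\operatorname{span}\{\m 1_{R_1},\dots,\m 1_{R_s}\},
\]
and let $\mc U_i$ be spanned by the image of $\m e_i$. Since $(d+1)(q-s)>dq$, inequality \eqref{eq:count} holds.

Call the vectors $\pm\m 1_{R_a\cap[t]}$, with $a\in[s]$ and $0\le t\le q$, \emph{prefixes}. Let $\widetilde{\mc B}$ consist of the vectors in $\{0,\pm1\}^q$ that differ from some prefix in at most $k$ coordinates. Let $\mc B$ be its image in $\mc U$. The set $\widetilde{\mc B}$ contains $\m 0$ and all $\m e_i$, so $\mc B$ contains $\m 0$ and spans $\mc U$.

Fix $S$ with $|S|\le k$. We join each $\m z\in\widetilde{\mc B}$ to $\m 0$ inside $\widetilde{\mc B}$ by two kinds of moves. The first changes one coordinate outside $S$, and its image is a step permitted in Lemma~\ref{lem:construction}. The second adds $\pm\m 1_{R_a}$, which leaves the image unchanged.

\emph{Step 1: clearing the coordinates outside $S$.} Let $\m y$ be a prefix that differs from $\m z$ in at most $k$ coordinates. Change the coordinates of $\m z$ outside $S$ to those of $\m y$, one at a time. The number of differences from $\m y$ never increases. Then set the coordinates outside $S$ to zero in decreasing order of index. Each vector obtained in this second stage agrees with a prefix outside $S$. We therefore stay in $\widetilde{\mc B}$ throughout, and the coordinates in $S$ are unchanged.

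\emph{Step 2: clearing the coordinates in $S$.} By applying Lemma~\ref{lem:selective} repeatedly, order $S$ as $i_1,\dots,i_r$ so that, for each $h$, some set $R^{(h)}$ of the family contains $i_h$ and none of $i_{h+1},\dots,i_r$. Suppose that $\m z\ne\m 0$ is supported on $S$, and let $h$ be least with $z_{i_h}\ne0$. Then $\m z$ vanishes on $R^{(h)}\setminus\{i_h\}$. Hence
\[
\m z'=\m z-z_{i_h}\m 1_{R^{(h)}}
\]
has entries in $\{0,\pm1\}$. It agrees with a prefix outside $S$, so it lies in $\widetilde{\mc B}$. Move to $\m z'$ and apply Step~1. The result is supported on $S$, is zero at $i_h$, and agrees with $\m z$ at $i_{h+1},\dots,i_r$. Thus the integer $\sum_{l=1}^r2^l|z_{i_l}|$ has strictly decreased. After finitely many repetitions we reach $\m 0$.

Lemma~\ref{lem:construction} now applies with $\mc H$ complete. There are at most $2s(q+1)\le q^2$ prefixes, so the number of agents is at most
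\[
q^3\binom qk3^k\le k^3\mu^3(3e\mu)^k\le(9e\mu)^{k+3},
\]
where we used $k^3\le3^k$.
\end{IEEEproof}

\subsection{Examples with Few Clusters}
The preceding construction uses $O(kd\log d)$ clusters. To reduce this number to $k(d+1)+1$, we need $q$ sublattices of a lattice such that any $q-k$ of them give a direct sum decomposition over the integers. Vandermonde matrices over cyclotomic rings provide them. Desmedt and Frankel used the same device for secret sharing over arbitrary abelian groups \cite{DF}.

\begin{Theorem}[Collapse with few clusters]\label{thm:clusters}
Let $k\ge1$, and let $\mc H$ be any $(k+1)$-connected graph on $q\ge k+2$ vertices. Some $k$-resilient pair with cluster graph $\mc H$ collapses in $\mb R^d$ for every $d$ with $k(d+1)<q$. In particular, it has $\delta(\mc G,\Pi)\ge\lceil q/k\rceil-1$.
\end{Theorem}
\begin{IEEEproof}
Let $\ell\ge q$ be prime, and let $\zeta$ be a primitive $\ell$-th root of unity. The ring $\mc O=\mb Z[\zeta]$ has the $\mb Z$-basis $1,\zeta,\dots,\zeta^{r-1}$, where $r=\ell-1$. For $i\in[q]$, put
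\[
\alpha_i=\frac{1-\zeta^i}{1-\zeta}\in\mc O,\qquad
\m v_i=(1,\alpha_i,\dots,\alpha_i^{q-k-1})\in\mc O^{q-k}.
\]
For $i\ne j$, the difference $\alpha_i-\alpha_j=\zeta^j(1-\zeta^{i-j})/(1-\zeta)$ is a unit of $\mc O$, because each of $\zeta$ and $\zeta^{i-j}$ is a power of the other. By the Vandermonde formula, any $q-k$ of the $\m v_i$ form an $\mc O$-basis of $\mc O^{q-k}$.

Identify $\mc O^{q-k}$ with $\mb Z^M\subset\mc U=\mb R^M$, where $M=r(q-k)$. Let $\mc U_i$ be the real span of $\mc O\m v_i$, which has dimension $r$. Then \eqref{eq:count} becomes $(d+1)(q-k)>dq$, that is, $k(d+1)<q$.

We take $\mc B$ to be the set of lattice points in a large Euclidean ball about $\m 0$. Fix $S$ with $|S|\le k$. The finite symmetric set $\Gamma=\{\pm\zeta^h\m v_i: i\notin S,\ 0\le h<r\}$ generates $\mb Z^M$. Put
\[
\eta=\min_{\|\m y\|=1}\max_{\m w\in\Gamma}\m y^T\m w>0,\qquad b=\max_{\m w\in\Gamma}\|\m w\|.
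\]
If $\|\m z\|>b^2/(2\eta)$, then some $\m w\in\Gamma$ satisfies
$\|\m z-\m w\|^2\le\|\m z\|^2-2\eta\|\m z\|+b^2<\|\m z\|^2$.
So every lattice point reaches the ball of radius $b^2/(2\eta)$ by steps in $\Gamma$ that decrease its norm. For each of the finitely many lattice points in that ball, fix a walk to $\m 0$ with steps in $\Gamma$. Choose the radius of $\mc B$ to be at least $1$ and large enough to contain these walks for every $S$. Then Lemma~\ref{lem:construction} applies.
\end{IEEEproof}

\section{Upper Bounds On The State Dimension}
\label{sec:5}
\subsection{Designs from Groups of Clusters}
The design in Theorem~\ref{thm:char} spends one coordinate on each cluster. The next two lemmas let a group of clusters share coordinates.

\begin{Lemma}\label{lem:lines}
Suppose that $[q]$ is the disjoint union of sets $J_1,\dots,J_g$, and that $\mc G-\mc C_J$ is connected whenever $J$ is contained in one of them. Then $\delta(\mc G,\Pi)\le2g-1$.
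\end{Lemma}
\begin{IEEEproof}
Use coordinates $y_1,y_1',\dots,y_g,y_g'$ on $\mb R^{2g}$. For $i\in J_a$, let $\m p_i$ have $y_a=1$, $y_a'=i$, and all other coordinates zero. These are distinct points of the hyperplane $\sum_ay_a=1$.

Let $\m x\in\mc M(\m p)$, let $u,v\in\mc C_j$ with $j\in J_b$, and put $\m w=\m x_u-\m x_v$. For $a\ne b$, the coordinates $y_a$ and $y_a'$ of the state are constant on the connected graph $\mc G-\mc C_{J_a}$, so they vanish on $\m w$. Since $\sum_ay_a(\m w)=0$, also $y_b(\m w)=0$. The functional $y_b'-jy_b$ vanishes at $\m p_i$ for all $i\notin J_b\setminus\{j\}$. It is therefore constant on the states of $\mc G-\mc C_{J_b\setminus\{j\}}$, which gives $y_b'(\m w)=0$. Thus $\m w=\m 0$, and Lemma~\ref{lem:bearing} applies.
\end{IEEEproof}

The second design lets each group approach a vertex of a simplex. This is the limit framework method of Tay \cite{Tay}. Its combination with connected dominating sets follows Krivelevich, Lew and Michaeli \cite{KLM}.

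\begin{Lemma}\label{lem:limit}
Let $J_1,\dots,J_g$, $g\ge2$, partition $[q]$. Assume one of the following.
\begin{itemize}
\item[(i)] Each $J_a$ is independent in $\mc H$, and each $\mc G-\mc C_{J_a}$ is connected.
\item[(ii)] We have $g=3$, and each $\mc C_{J_a}$ is a connected dominating set.
\end{itemize}
Then there are distinct points $\m p_i\in\mb R^{g-1}$ with $\dim\mc M(\m p)=g$, and $\delta(\mc G,\Pi)\le g-1$.
\end{Lemma}
\begin{IEEEproof}
In the hyperplane of $\mb R^g$ with coordinate sum $1$, choose distinct points $\m p_i(\varepsilon)$ that tend to $\m e_a$ as $\varepsilon\downarrow0$, for $i\in J_a$. In case (i), any choice will do. In case (ii), take $\m p_i(\varepsilon)=(1-i\varepsilon)\m e_a+i\varepsilon\m e_{a+1}$, with $a$ read modulo $3$. In both cases the weights of Lemma~\ref{lem:bearing} converge. Let $\m L_0$ be the limiting Laplacian, and let $\m x\in\mc N(\m L_0)$.

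We claim that, for each $a$, the $a$-th coordinate of the state is constant outside $\mc C_{J_a}$. In case (i), it is preserved along every edge of the connected graph $\mc G-\mc C_{J_a}$. In case (ii), the difference of states is parallel to $\m e_a-\m e_{a+1}$ on edges inside $\mc C_{J_a}$ and on edges between $\mc C_{J_a}$ and $\mc C_{J_{a+1}}$. These edges connect $\mc C_{J_a}\cup\mc C_{J_{a+1}}$, so coordinate $a+2$ is constant there. This proves the claim.

The coordinates of each state sum to zero, so these $g$ constants determine $\m x$. Hence $\dim\mc N(\m L_0)\le g$. Rank is lower semicontinuous, so $\dim\mc M(\m p(\varepsilon))\le g$ for small $\varepsilon>0$. The vectors $\m x_u=\m b+\beta(\m p_{\pi(u)}-\m p_1)$ already form a $g$-dimensional subspace of $\mc M(\m p(\varepsilon))$. They therefore exhaust it, and they are constant on each cluster.
\end{IEEEproof}

\begin{Theorem}[Bound in the number of clusters]\label{thm:upperq}
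Every $k$-resilient pair with $q$ clusters satisfies $\delta(\mc G,\Pi)\le2\lceil q/k\rceil-1$. If its cluster graph has maximum degree less than $q/k$, then $\delta(\mc G,\Pi)\le\lceil q/k\rceil-1$.
\end{Theorem}
\begin{IEEEproof}
Put $g=\lceil q/k\rceil\ge2$. For the first claim, split $[q]$ into $g$ sets of size at most $k$ and use Lemma~\ref{lem:lines}. For the second, we use the Hajnal--Szemer\'edi theorem \cite{HS}: the vertices of a graph of maximum degree at most $g-1$ can be partitioned into $g$ independent sets whose sizes differ by at most one. Applied to $\mc H$, it gives sets of size at most $\lceil q/g\rceil\le k$. Now use Lemma~\ref{lem:limit}(i).
\end{IEEEproof}

\subsection{Random Groups}
To obtain a bound in terms of $n$, we choose the groups at random. Connectivity under sampling has been studied for independently sampled vertices \cite{CGGHK} and for independently sampled classes of edges \cite{CCWZ}. Neither setting covers ours, since vertices are deleted in classes and an edge needs two classes to survive. We borrow from \cite{CGGHK} the idea of first securing domination and then joining components by short paths.

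\begin{Lemma}\label{lem:sampling}
Let $(\mc G,\Pi)$ be $k$-resilient, with no edge inside a cluster. Delete each cluster independently with probability $\rho^2$, where $0<\rho<1$. The remaining vertices fail to form a connected dominating set with probability at most
\[
2n\,(\rho e^{1-\rho})^{(k+1)/4}.
\]
\end{Lemma}
\begin{IEEEproof}
Give each label two independent chances to be kept, each of probability $1-\rho$. Every vertex has neighbors in at least $k+1$ clusters. Otherwise, deleting those clusters would separate it from a remaining cluster other than its own, which exists because $q\ge k+2$. Let $K_0$ be the set of labels kept in the first round. Then $\mc D=\mc C_{K_0}$ is dominating except with probability at most $n\rho^{k+1}$. Fix $K_0$ for which $\mc D$ is dominating.

For $\tau\in(0,1]$, let $K\supseteq K_0$ omit each other label independently with probability $\tau$. Let $Z(K)+1$ be the number of components of the induced graph $\mc G[\mc C_K]$, and put $f(\tau)=\mb E\,Z(K)$. Each component meets $\mc D$.

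For a nonempty proper subset $X$ of $\mc D$, let $E_X$ be the event that some component meets $\mc D$ exactly in $X$. Then $\sum_X\mb P(E_X)\ge f(\tau)$. Let $O_{X,i}$ be the event that $E_X$ holds, $i\notin K$, and $\mc G[\mc C_{K\cup\{i\}}]$ contains a path from $X$ to $\mc D\setminus X$. If $O_{X,i}$ holds for $t$ different sets $X$, then adding $i$ merges each of $t$ components with another, and so lowers $Z$ by at least $t/2$. Differentiating the product measure gives, for $0<\tau<1$,
\begin{equation}\label{eq:russo}
\tau f'(\tau)=\sum_{i\notin K_0}\mb E\big[\m 1_{\{i\notin K\}}\big(Z(K)-Z(K\cup\{i\})\big)\big]\ge\frac12\sum_X\sum_i\mb P(O_{X,i}).
\end{equation}

Fix $X$ with $\mb P(E_X)>0$, so that no edge joins $X$ to $\mc D\setminus X$. A \emph{connector} is a path from $X$ to $\mc D\setminus X$ with one or two interior vertices, none of them in $\mc D$. Take a maximal family of connectors whose sets of interior labels $T_1,\dots,T_m$ are pairwise disjoint.

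We claim that $2m\ge k+1$. If not, delete the clusters with labels in $T_1\cup\dots\cup T_m$. What remains is connected and contains $\mc D$. Color a vertex red if it is in $X$ or has a neighbor in $X$, and blue otherwise. All of $\mc D\setminus X$ is blue, so some remaining edge has ends of both colors. By domination, its blue end lies in $\mc D\setminus X$ or has a neighbor there. The edge therefore extends to a connector with new labels, contrary to maximality.

Next we show that each $T=T_h$ satisfies
\begin{equation}\label{eq:pair}
\sum_{i\in T}\mb P(O_{X,i})\ge(1-\tau)\,\mb P(E_X).
\end{equation}
On $E_X$ we cannot have $T\subseteq K$. If $T=\{i\}$, it follows that $O_{X,i}=E_X$. If $T=\{i,j\}$ with $i\ne j$, put $F=E_X\setminus(O_{X,i}\cup O_{X,j})$. On $F$ both labels are absent from $K$, since otherwise the absent one would complete the connector. Adding $i$ preserves $E_X$, because $O_{X,i}$ fails. Hence $K\mapsto K\cup\{i\}$ maps $F$ injectively into $O_{X,j}$, and it multiplies probabilities by $(1-\tau)/\tau$. So $(1-\tau)\mb P(F)\le\tau\mb P(O_{X,j})$. Together with $\mb P(E_X)\le\mb P(O_{X,i})+\mb P(O_{X,j})+\mb P(F)$, this proves \eqref{eq:pair}.

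Summing \eqref{eq:pair} over $h$ and $X$ and using \eqref{eq:russo}, we obtain
\[
\tau f'(\tau)\ge\frac{k+1}{4}(1-\tau)f(\tau).
\]
Thus $f(\tau)(\tau e^{1-\tau})^{-(k+1)/4}$ is nondecreasing on $(0,1]$. Since $f(1)\le n$, the graph is disconnected after the second round with conditional probability at most $f(\rho)\le n(\rho e^{1-\rho})^{(k+1)/4}$. The first-round bound $n\rho^{k+1}$ is no larger than this last quantity.
\end{IEEEproof}

\begin{Remark}
If each cluster survives with probability $\sigma=1-\rho^2$, the bound is at most $2ne^{-(k+1)\sigma^2/32}$. For singleton clusters, this recovers the sampling rate of order $\sqrt{(\log n)/k}$ found in \cite{CGGHK}.
\end{Remark}

\begin{Theorem}[Bound in the number of agents]\label{thm:uppern}
There is an absolute constant $c_0>0$ such that, for all $d\ge2$ and $k\ge1$, every $k$-resilient pair with $n<d^{c_0k}$ agents is realizable in $\mb R^d$.
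\end{Theorem}
\begin{IEEEproof}
Let $(\mc G,\Pi)$ be $k$-resilient with $\delta(\mc G,\Pi)>d$. Contracting an edge inside a cluster preserves resilience and, up to the obvious identification, every space $\mc M(\m p)$. So we may assume that there are no such edges. By Theorem~\ref{thm:char}, $n\ge q\ge d+2\ge4$.

Suppose first that $d\ge4e^4$. Put $g=\lfloor(d+1)/2\rfloor\ge d/2$, and assign the labels independently and uniformly to $J_1,\dots,J_g$. Every superset of a connected dominating set is connected. So if all the sets $\mc V\setminus\mc C_{J_a}$ were connected and dominating, Lemma~\ref{lem:lines} would give $\delta\le d$. Lemma~\ref{lem:sampling}, with $\rho=g^{-1/2}$, therefore yields
\[
1\le2ng\,(e/\sqrt g)^{(k+1)/4}\le n^2d^{-(k+1)/16}.
\]
Here we used $2g\le n$ and $\sqrt g/e\ge d^{1/4}$. Hence $n\ge d^{k/32}$.

Now let $2\le d<4e^4$, and assign the labels independently and uniformly to three groups. By Lemma~\ref{lem:limit}(ii), the three sets $\mc C_{J_a}$ are never all connected and dominating. Apply Lemma~\ref{lem:sampling} with $\rho=\sqrt{2/3}$, and write $\psi=\rho e^{1-\rho}<1$. Then
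\begin{equation}\label{eq:plane}
1\le6n\,\psi^{(k+1)/4}.
\end{equation}
Since $6n\le n^3$, we get $n\ge\psi^{-k/12}$. Both cases are covered by $c_0=\min\{1/32,\ \ln(1/\psi)/(12\ln(4e^4))\}$.
\end{IEEEproof}

\section{Applications}
\label{sec:6}
\subsection{Thresholds for clustered consensus}
The two preceding sections combine as follows.

\begin{Corollary}\label{cor:threshold}
For $2\le d\le n$, let $k^*(n,d)$ be the least $k\ge1$ such that every $k$-resilient pair with at most $n$ agents is realizable in $\mb R^d$. Then, with absolute implied constants,
\[
k^*(n,d)=\Theta\!\left(\frac{\log n}{\log d}\right).
\]
\end{Corollary}
\begin{IEEEproof}
Theorem~\ref{thm:uppern} gives $k^*\le1+\ln n/(c_0\ln d)$, and $\ln n/\ln d\ge1$. Theorem~\ref{thm:agents} gives $n<(c_1d\ln d)^{k^*+3}\le d^{O(k^*)}$.
\end{IEEEproof}

\begin{Corollary}\label{cor:exact}
Let $k\ge1$, and let $\mc H$ be a $(k+1)$-connected graph on $q$ vertices with maximum degree less than $q/k$. The largest value of $\delta(\mc G,\Pi)$ over all $k$-resilient pairs with cluster graph $\mc H$ is exactly $\lceil q/k\rceil-1$.
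\end{Corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:clusters} and~\ref{thm:upperq}.
\end{IEEEproof}

The degree condition is automatic for $k=1$. For general $k$, suitable graphs exist whenever $q>k(k+2)$, since the $(k+1)$-connected Harary graphs have maximum degree at most $k+2$.

\subsection{Planar formations with coincident agents}
Suppose that no edge lies inside a cluster, and place all of $\mc C_i$ at a point $\m p_i\in\mb R^2$, with the points distinct. Rotating each state by a right angle identifies $\mc M(\m p)$ with the space of infinitesimal motions of the resulting bar framework. The framework is infinitesimally rigid exactly when $\dim\mc M(\m p)=3$. For singleton clusters and generic points, $5$-resilience suffices by the Lov\'asz--Yemini theorem \cite{LY}. For general clusters, the constant must be replaced by a logarithm.

\begin{Corollary}
There are absolute constants $c_2,c_3>0$ for which the following holds for pairs with at most $n$ agents and no edge inside a cluster. If $k\ge c_2\ln n$, every $k$-resilient pair is infinitesimally rigid for generic $\m p_1,\dots,\m p_q\in\mb R^2$. If $1\le k\le c_3\ln n$, some $k$-resilient pair is infinitesimally flexible for every choice of distinct points.
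\end{Corollary}
\begin{IEEEproof}
For large $c_2$, inequality \eqref{eq:plane} fails. By Lemma~\ref{lem:sampling}, some division of the labels into three groups then satisfies Lemma~\ref{lem:limit}(ii). So $\dim\mc M(\m p)=3$ for some $\m p$. The entries of the rigidity matrix are polynomial in $\m p$, so the same holds generically.

For the second claim, take the pair of Theorem~\ref{thm:agents} with $d=2$ and contract the edges inside clusters. It has $2^{O(k)}$ agents. By Lemma~\ref{lem:bearing}, every placement has a motion that is not constant on some cluster, and such a motion is nontrivial.
\end{IEEEproof}

\section{Conclusion}
\label{sec:7}
Matrix weights can realize any partition of a connected undirected graph in which no cluster separates another, but they may need a large state dimension to do so. In a fixed dimension $d\ge2$, the resilience that guarantees a design grows logarithmically with the number of agents. Below a constant multiple of that level, there are networks on which agreement inside the prescribed clusters can be enforced only by making all agents agree.

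Two quantitative gaps remain. The least number of agents in a $k$-resilient pair that is not realizable in $\mb R^d$ is $d^{\Theta(k)}$, but we have not determined the constant in the exponent. For cluster graphs of maximum degree at least $q/k$, we have located the worst-case dimension only between $\lceil q/k\rceil-1$ and $2\lceil q/k\rceil-1$. Directed graphs and nonsymmetric weights are not covered, because their equilibria need not satisfy \eqref{eq:null}.

\end{document}
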